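# Identifiability of log Gaussian Cox processes with unknown population intensity, positional error and clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In disease mapping a log Gaussian Cox process is seldom observed directly. The population at risk is uncertain, one infection event may produce a group of cases, and cases are recorded away from where they occurred. We show that the distribution of the recorded pattern determines the intensity, the covariance function, and the distribution of the records produced by an event at each location. The only ambiguities are an affine change of coordinates and events which leave no record. No parametric forms or validation data are needed. The main assumptions are a stationary Gaussian field with non-negative covariance, groups with exponential moments and an invertible mean operator, and independent errors with an injective kernel. On a bounded region the groups and errors may vary continuously with location. As an application, on a region without affine symmetries and for a complete family of movement densities, the census and the distribution of the patients' home addresses determine the relative risk map and the movement densities. For a stationary Matérn model with known smoothness, no groups, and an unknown error distribution with an exponential moment, we estimate the covariance parameters at the parametric rate up to logarithms.

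*Keywords:* blind deconvolution, cluster process, disease mapping, population intensity, spatial point process.

## 1 Introduction

The log Gaussian Cox process (LGCP) of Møller *et al.* (1998) is a standard model for the places where infections occur. A disease registry contains something else. A case may be entered at an inaccurate position, at the patient's home, or not at all, and several cases may stem from one event. These mechanisms change both the apparent risk map and the apparent spatial dependence. They are usually ignored, fixed by assumption, or estimated from auxiliary data.

In this paper we ask whether they can be learned from the recorded cases themselves. Two classical facts suggest that they cannot. Deconvolution with an unknown error distribution is in general impossible. Moreover, clustering and environmental heterogeneity can produce exactly the same point process (Bartlett, 1964).

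We prove that, under the conditions of Section 3.2, both obstacles disappear when the heterogeneity is log Gaussian. A moment of very high order is dominated by a single narrow peak of the random intensity. This peak acts as a point source, and so reveals what the recording mechanism does to an event at one location. Groups of different sizes contribute to the moment on different exponential scales, and can be separated one size at a time.

Section 2 describes the motivating problem and earlier work, and Section 3 specifies the model. Section 4 states the identifiability theorem, applies it to risk maps and estimation, and examines its conditions. The theorem is proved in the Appendix.

## 2 Problem and background

### 2.1 Description of the scientific problem

Beneš *et al.* (2002) analyse tick-borne encephalitis in Central Bohemia using an LGCP. Its intensity is a risk function multiplied by a population intensity. The latter is built from densities $g_h$ which describe the places visited by a person living at $h$.

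These densities are unknown. The authors compare five choices and find that the conclusions about the covariates depend on the choice. Their one empirical choice uses paired home and infection sites for another disease, and assumes that $g_h(s)$ depends only on $\|s-h\|$. The recorded locations also have positional errors of unknown distribution. They recommend either collecting more data or placing a prior on the population model. Whether data can eventually overrule such a prior is a question of identifiability.

### 2.2 Previous results

Guttorp *et al.* (2026) review imperfectly observed point patterns. Lund and Rudemo (2000), Cucala (2008), Chakraborty and Gelfand (2010) and Kroll (2017) use a known error distribution or auxiliary data.

The closest result to ours is due to Collins *et al.* (2026). Extending Schwarz and Van Bellegem (2010), they identify a compactly supported Poisson intensity together with the covariance matrix of a Gaussian error which is the same at all locations. Gassiat *et al.* (2022) identify a multivariate signal distribution under unknown additive noise with independent components. Miscouridou *et al.* (2022) fit Hawkes processes with an LGCP background, and Jung and Lee (2026) use cumulants to study multivariate Hawkes processes with Cox immigrants. We know of no earlier result which identifies a non-parametric, location-dependent error kernel for an LGCP, either alone or together with a general cluster distribution.

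Several ingredients of our proof are known in other forms.

- The dominance of one peak in high moments is the intermittency familiar from the parabolic Anderson model (Gärtner and König, 2000). It is also suggested by the Palm distributions in Coeurjolly *et al.* (2017).
- Mixing kernels are recovered from extreme points in non-negative matrix factorization (Donoho and Stodden, 2004). We use the extreme point proof of the Banach–Stone theorem (Arens and Kelley, 1947).
- Rigidity results related to our Step 3 appear in Perrin and Meiring (1999) and Kivioja and Le Donne (2017).
- Higher-order cumulants are a classical tool in blind deconvolution (Lii and Rosenblatt, 1982).

## 3 Log Gaussian Cox processes observed through an unknown mechanism

### 3.1 A hierarchical model

Let $Y$ be a measurable, stationary, zero-mean Gaussian field on $\mathbb R^d$ with covariance function $c$ and variance $\sigma^2=c(0)$. The model has three levels.

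1. Given $Y$, the *events* form a Poisson process on a region $S$ with intensity $\rho(s)\exp(Y(s)-\sigma^2/2)$. The function $\rho$ contains the population intensity and the covariate effects.
2. An event at $s$ produces a finite random *group* $G_s$ of cases in $S$, independently of $Y$ and of the other events. Positions within a group may be dependent or tied.
3. Each case is recorded independently. The record of a case at $x$ is drawn from a sub-probability measure $K(x,\cdot)$ on a space $H$. With the remaining probability the case is lost.

We observe only the pattern $N$ of all records, without group labels. Let $Q_s$ be the distribution of the finite pattern of records produced by an event at $s$.

We consider two settings.

- In the *bounded setting*, $S$ is the closure of a bounded connected open subset of $\mathbb R^d$ whose boundary has measure zero, and $H$ is a Polish space.
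- In the *stationary setting*, $S=H=\mathbb R^d$, $\rho$ is constant, $G_s$ is distributed as $s+G_0$, and $K(x,\cdot)$ is the translate by $x$ of a fixed measure $g$.

### 3.2 Conditions

Let $\mathcal W$ be the Banach space of continuous functions on $S$ for which
$$\|\phi\|_{\mathcal W}=\sum_{z\in\mathbb Z^d}\ \sup_{S\cap(z+[0,1]^d)}|\phi|<\infty .$$
In the bounded setting this is $C(S)$ with an equivalent norm. The space $\mathcal F$ of test functions is $C_b(H)$ in the bounded setting and $\mathcal W$ in the stationary setting. Write $Kf(x)=\int f(y)K(x,dy)$.

**(C1)** The covariance $c$ is continuous, non-negative and vanishes at infinity, and $\sigma^2>0$. The function $\rho$ is bounded, bounded away from zero, and continuous almost everywhere.

**(C2)** The distribution of $G_s$ is weakly continuous in $s$, and $\sup_sE\exp(a\,\mathrm{card}(G_s))<\infty$ for some $a>0$. The mean operator $B\phi(s)=E\sum_{x\in G_s}\phi(x)$ has a bounded inverse on $\mathcal W$.

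**(C3)** In the bounded setting, $Kf$ is continuous for $f\in\mathcal F$, and $K$ is injective: a finite signed measure $\eta$ on $S$ with $\int K(x,\cdot)\eta(dx)=0$ is zero. In the stationary setting, the Fourier transform $\hat g$ has no zeros.

Condition (C1) allows all Matérn covariances and piecewise continuous covariates, such as forest indicators. We always use the version of $\rho$ whose value at $s$ is the limit of its essential suprema over shrinking neighbourhoods of $s$. This version is upper semicontinuous, and it is unchanged and continuous at the original continuity points.

The operator $B$ is invertible in each of the following cases:

- there are no groups, that is, $G_s=\{s\}$;
- $G_s$ is a random number of copies of $s$, with positive mean, which gives Neyman–Scott type clusters of records;
- $G_s$ consists of $s$ and arbitrarily placed secondary cases, whose mean number is less than one;
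- $G_s$ is the total progeny of a branching process whose mean offspring operator $A$ acts on $\mathcal W$ with spectral radius less than one, so that $B^{-1}=I-A$.

Injectivity is the usual condition for recovering an intensity when $K$ is *known*. In the bounded setting with $H=\mathbb R^d$ it holds for an additive error with any distribution $g$, because $\hat\eta$ is entire and $\hat g\ne0$ near the origin. It also holds for arbitrary location-dependent errors if each case is correctly located with probability above $1/2$. It is preserved under composition of kernels.

### 3.3 Moments

Put $\Lambda(\phi)=\int_S\phi(s)\rho(s)\exp(Y(s)-\sigma^2/2)\,ds$. For integrable $\phi_i$,
$$E\prod_{i=1}^n\Lambda(\phi_i)=\int_{S^n}\exp\Big(\sum_{i<j}c(s_i-s_j)\Big)\prod_{i=1}^n\phi_i(s_i)\rho(s_i)\,ds_i. \tag{1}$$
Let $\sum^{\ne}$ denote summation over ordered tuples of different points, with tied points counted as different. Define
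$$B_r[\phi_1,\dots,\phi_r](s)=E\sum^{\ne}_{x_1,\dots,x_r\in G_s}\prod_i\phi_i(x_i),$$
$$V_r[\psi_1,\dots,\psi_r]=B_r[B^{-1}\psi_1,\dots,B^{-1}\psi_r].$$
Then $V_1=I$. By (C2), $V_r$ is a symmetric multilinear map $\mathcal W^r\to\mathcal W$, and for some constant $A_0$,
$$\|V_r\|\le r!A_0^r. \tag{2}$$
Continuity in $s$ follows from uniform integrability. For the bound in the stationary setting, estimate all factors but one by their suprema, and note that translations have norm at most $2^d$ on $\mathcal W$.

Let $T=BK$ and $M_n[f_1,\dots,f_n]=E\sum^{\ne}_{y_1,\dots,y_n\in N}\prod_if_i(y_i)$. Sort the records according to the events which produced them, and use the Poisson moment formula given $Y$. This gives
$$M_n[f_1,\dots,f_n]=\mu_n[Tf_1,\dots,Tf_n], \tag{3}$$
where
$$\mu_n[\psi_1,\dots,\psi_n]=\sum_{\mathcal P}E\prod_{b\in\mathcal P}\Lambda\big(V_{|b|}[\psi_i:i\in b]\big) \tag{4}$$
and $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. Each $\mu_n$ is a bounded multilinear form on $\mathcal W$. When all arguments agree we write $M_n[f]$, $\mu_n[\psi]$, and so on.

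By (C3), $K\mathcal F$ is dense in $\mathcal W$, and hence so is $T\mathcal F$. In the bounded setting this is the Hahn–Banach theorem. In the stationary setting, suppose that a continuous functional $\ell$ annihilates $K\mathcal W$. For $\phi\in C_c(\mathbb R^d)$, the bounded continuous function $v(x)=\ell(\phi(\cdot+x))$ satisfies $\int v(x+y)g(dy)=0$ for all $x$. Wiener's Tauberian theorem says that the translates of an integrable function with zero-free Fourier transform span a dense subspace of $L^1$ (Rudin, 1991, Chapter 9). Applied to $g$ convolved with a Gaussian density, it gives $v=0$. Thus $\ell=0$.

## 4 Results and discussion

### 4.1 Identifiability

We compare two models in the same setting, with the same $d$ and $H$. Objects of the second model carry a prime. The regions $S$ and $S'$ may differ.

**Theorem 1.** *If both models satisfy (C1)–(C3), the following are equivalent.*

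*(i) $N$ and $N'$ have the same distribution.*

*(ii) $N$ and $N'$ have the same factorial moment measures of all orders.*

*(iii) There is an affine bijection $\Psi:S\to S'$ such that, for all $s,t\in S$ and all measurable sets $F$ of non-empty patterns,*
$$c'(\Psi s-\Psi t)=c(s-t),\qquad |\det\Psi|\,\rho'(\Psi s)\,Q'_{\Psi s}(F)=\rho(s)\,Q_s(F). \tag{5}$$

*In the stationary setting $\Psi$ is a translation.*

The proof is given in the Appendix. Under a mild further condition, the positional error can also be separated from the clustering.

**Corollary 1.** *Suppose that both models satisfy (C1)–(C3) and that (i) holds. Suppose also that in both models no case is lost, $G_s$ always contains $s$, and $P(G_s=\{s\})>0$ for all $s$. Then*
$$\rho(s)=|\det\Psi|\rho'(\Psi s),\qquad K'(\Psi s,\cdot)=K(s,\cdot),\qquad G'_{\Psi s}\sim\Psi(G_s).$$
*The map $\Psi$ is the identity if $S=S'$ and this region has no other affine symmetry. It is also the identity if $H=\mathbb R^d$ and the errors have mean zero in both models.*

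*Proof.* Every event leaves a record, so (5) gives the first identity and $Q'_{\Psi s}=Q_s$. Conditionally on there being exactly one record, that record has distribution $K(s,\cdot)$. This gives the second identity, and the statements about $\Psi$ follow.

Finally, $B_r[Kf](s)=B'_r[(Kf)\circ\Psi^{-1}](\Psi s)$ for all $f\in\mathcal F$. Since $K\mathcal F$ is dense, $\Psi(G_s)$ and $G'_{\Psi s}$ have the same factorial moment measures. These determine their distributions, because the sizes have exponential moments. $\square$

### 4.2 Population intensity and risk map

We return to the problem in Section 2.1. Represent the census by a known finite measure $\nu$ on a compact metric space $H$ of home locations. People living at $h$ visit the bounded region $S$ at a common rate $\lambda$, choosing places according to a probability density $g_h$ on $S$. The population intensity is $\lambda p$, where
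$$p(s)=\int g_h(s)\,\nu(dh).$$
The risk at $s$ is $\pi(s)\exp(Y(s)-\sigma^2/2)$. Given $Y$, the pairs of home and infection site form a Poisson process with intensity measure
$$\lambda\,g_h(s)\,\pi(s)\exp(Y(s)-\sigma^2/2)\,\nu(dh)\,ds .$$
This is the visit model of Beneš *et al.* (2002), with a general measure in place of their finite list of homes.

Call the family $(g_h)$ *complete* if no non-zero finite signed measure $\eta$ on $S$ satisfies $\int g_h\,d\eta=0$ for $\nu$-almost all $h$. For example, Gaussian kernels with a common variance, restricted to $S$ and normalized, are complete by analyticity when $H\subset\mathbb R^d$ and the support of $\nu$ has an interior point.

**Theorem 2.** *Let $S$ and $\nu$ be known, and suppose that $S$ has no affine symmetry other than the identity. Consider all models in which $c$ and $\pi$ satisfy the conditions on $c$ and $\rho$ in (C1), $g_h(s)$ is jointly continuous, $p>0$, and $(g_h)$ is complete. Within this class, the distribution of the pattern of home addresses of the cases determines*

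- *the relative risk map $\lambda\pi$, almost everywhere;*
- *the function $p$;*
- *the density $g_h$, for every $h$ in the support of $\nu$;*
- *the covariance $c$ on $S-S$.*

*Proof.* The infection sites form an LGCP with $\rho=\lambda p\pi$. The home addresses are records of these sites, without groups, under the Markov kernel
$$K(s,dh)=g_h(s)\,\nu(dh)/p(s).$$
Continuity and completeness give (C3). By Corollary 1, $K$, $\rho$ and $c$ are determined.

Since every $g_h$ integrates to one,
$$\int_S K(s,\cdot)\,p(s)\,ds=\nu .$$
As $K$ is injective and $\nu$ is known, this equation determines $p$. Then $\lambda\pi=\rho/p$, and $g_h(s)\nu(dh)=p(s)K(s,dh)$. $\square$

No infection site needs to be observed, and $g_h$ need not be isotropic or translation invariant. If $\log\pi$ is linear in covariates which are linearly independent together with the constant, all regression coefficients except the intercept are identified. By contrast, the distribution of the infection sites involves $p$ and $\pi$ only through their product. For separating these two functions, home addresses are therefore more informative than exact infection sites.

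### 4.3 Posterior consistency and a rate of convergence

In the bounded setting, let the data be an increasing number of independent copies of $N$. In the stationary setting, let them be one realization observed in cubes increasing to $\mathbb R^d$.

**Corollary 2.** *Let a Borel subset $\Theta$ of a Polish space index models which satisfy (C1)–(C3), no two of which are related by (5). Suppose that the distribution $P_\theta$ of $N$ is measurable in $\theta$. For every proper prior and prior-almost every $\theta$, the posterior converges weakly to the point mass at $\theta$, almost surely.*

*Proof.* We use the argument of Doob (1949). In the stationary setting $Y$ is mixing by (C1). Mixing is inherited by the Cox process and preserved by independent clustering (Daley and Vere-Jones, 2008, Section 12.3). So in either setting, by the ergodic theorem or the law of large numbers, $P_\theta$ is almost surely a fixed measurable function of the complete data.

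By Theorem 1 the Borel map $\theta\mapsto P_\theta$ is injective, so its inverse is Borel. Hence $\theta$ is a measurable function of the complete data. Martingale convergence, applied to a countable base of $\Theta$, finishes the proof. $\square$

Theorem 1 uses moments of arbitrarily high order. For the covariance model of Beneš *et al.* (2002), three orders suffice when there are no groups.

**Theorem 3.** *Consider the stationary setting without groups or losses. Let $c(x)=\sigma^2r(\|x\|/\alpha)$, where $\sigma^2,\alpha>0$ and $r$ is a known Matérn correlation function, such as $r(t)=e^{-t}$. Let $g$ be any unknown error distribution with an exponential moment. From $N\cap[0,L]^d$ one can estimate $\rho$, $\sigma^2$, $\alpha$, and $|\hat g(k)|^2$ for any fixed $k$, with errors $O_P(L^{-d/2}(\log L)^{4d})$.*

*Proof.* Put $q=e^c-1$. By (1), the $m$th factorial cumulant density of the events is $\rho^m$ times the sum, over connected graphs on $\{1,\dots,m\}$, of the product of $q(s_i-s_j)$ over the edges. Bounding each graph by a spanning tree shows that the reduced cumulant measures are finite and have exponential moments.

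Displacement adds $e_i-e_1$ to the relative coordinate $s_i-s_1$, where the $e_i$ are independent with distribution $g$. So the reduced factorial cumulant measures $\gamma_m$ of $N$ also have exponential moments, and their total masses do not depend on $g$. In particular,
$$\gamma_2(\mathbb R^d)=\rho^2I_2,\qquad \gamma_3(\mathbb R^{2d})=\rho^3(3I_2^2+I_3),\qquad \hat\gamma_2(k)=\rho^2|\hat g(k)|^2\hat q(k), \tag{6}$$
where $I_2=\int q$ and $I_3=\iint q(x)q(y)q(x-y)\,dx\,dy$.

We next invert these relations. The ratio $\tau(\sigma^2)=I_3/I_2^2$ does not depend on $\alpha$. It equals $Eq(\xi-\zeta)$, where $\xi,\zeta$ are independent with density $q/I_2$. Let $q_1,q_2$ correspond to variances $v_1<v_2$. The ratio $(e^{v_2t}-1)/(e^{v_1t}-1)$ increases in $t>0$ and is at least $v_2/v_1$. Hence $q_2\ge(v_2/v_1)q_1$, and $\|\xi\|$ is stochastically smaller under $v_2$ than under $v_1$.

A convolution of radial non-increasing functions is radial and non-increasing. We may therefore change the distributions of $\xi$ and $\zeta$ one at a time, which gives
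$$\tau(v_2)\ge (v_2/v_1)\,\tau(v_1).$$
Thus the continuous function $\tau$ has a locally Lipschitz inverse. Furthermore $\alpha^d=I_2/\int(e^{\sigma^2r(\|x\|)}-1)\,dx$, and $\hat q(k)\ge\hat c(k)>0$. So all the required quantities are locally Lipschitz functions of $\rho$ and the left sides of (6).

To estimate those left sides, restrict each relative coordinate to $D=[-R,R]^d$, where $R=(\log L)^2$. The resulting bias is smaller than any power of $L^{-1}$. If $\beta_m$ denotes the reduced factorial moment measure, then $\gamma_2(dx)=\beta_2(dx)-\rho^2dx$ and
$$\gamma_3(D^2)=\beta_3(D^2)-2\rho|D|\beta_2(D)-\rho\int|D\cap(D+x)|\,\beta_2(dx)+2\rho^3|D|^2 .$$
Estimate $\rho$ by the empirical intensity. Estimate each $\int\phi\,d\beta_m$, without bias, by
$$(L-4R)^{-d}\sum^{\ne}_{y_1,\dots,y_m\in N}1\big(y_1\in[2R,L-2R]^d\big)\,\phi(y_2-y_1,\dots,y_m-y_1).$$
Expand the variance of the sum in factorial cumulants. Each term links the two $m$-tuples by a common point or a cumulant, so it has at most $2m-1$ factors. The position of one factor ranges over a set of volume $O(L^d)$, and each remaining position over a set of volume $O(R^d)$. The estimator therefore has variance $O(\|\phi\|_\infty^2R^{2d(m-1)}L^{-d})$. Substitution gives errors $O_P(R^{2d}L^{-d/2})$. $\square$

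### 4.4 Dependence on the conditions

**The form of the random intensity matters.** Beneš *et al.* (2002) mention shot-noise Cox processes as an alternative model. Take a stationary shot-noise Cox process with a Gaussian kernel, and displace its points by Gaussian errors. The result depends on the two variances only through their sum, so the error is not identifiable.

**No fixed number of moments suffices.** Fix $n\ge2$. In the bounded setting take $\rho=1$ and exact recording. With probability $1/2$ let $G_s=\{s\}$. Otherwise let $G_s$ be a pattern $\Gamma$ of independent uniform points, whose number is uniform on $\{0,\dots,n\}$. Then $B$ is $I/2$ plus a positive multiple of the averaging operator, so it is invertible.

Let $a_r$ be the product densities of $\Gamma$. By (3) and (4), for $r\ge2$ the $r$th product density of $N$ is $|S|a_r/2$ plus a function which depends continuously, in the supremum norm, on $c,a_1,\dots,a_{r-1}$. Replace $c$ by $(1+\epsilon)c$. Keep $a_1$, and adjust $a_2,\dots,a_n$ successively so that the first $n$ product densities of $N$ are unchanged. With $a_0=1$, the Janossy densities of $\Gamma$ are
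$$\sum_{j=0}^{n-r}\frac{(-1)^j}{j!}\int_{S^j} a_{r+j}(\cdot,y)\,dy,\qquad 0\le r\le n,$$
and they remain positive for small $\epsilon$. We obtain two models satisfying (C1)–(C3), with different $\sigma^2$ and the same first $n$ product densities. In particular, the $K$-function cannot separate heterogeneity from clustering in this class.

**Invertibility of $B$ cannot be weakened to dense range.** Let $S$ be the unit disc, $\rho=1$, $c$ isotropic, and the recording exact. Let $\eta$ be the uniform distribution on $S$, and let $k(s,\cdot)$ be the probability density with respect to $\eta$ which is proportional to $e^{\langle s,\cdot\rangle}$. Write $O_t$ for rotation by the angle $t$. For $z:S\to[0,1]$ put $\bar z=\int z\,d\eta$ and
$$\Phi^\epsilon_s(z)=\frac12\int z(x)\,k\big(O_{\epsilon(1-\bar z)^2}s,x\big)\,\eta(dx)+\frac1{2(2-\bar z)} .$$
Cauchy's estimate on $|t|=2$ gives $k(O_{\epsilon(1-t)^2}s,x)=k(s,x)+\sum_{j\ge0}b_j(s,x)t^j$, with $|b_j|\le C\epsilon2^{-j}$. Hence
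$$\Phi_s^\epsilon(z)=\frac14+\frac12\int z\,k(s,\cdot)\,d\eta+\frac12\sum_{j\ge0}\bar z^{\,j}\int z\,\big(b_j(s,\cdot)+2^{-j-2}\big)\,d\eta .$$
For small $\epsilon$ all coefficients are non-negative, and $\Phi_s^\epsilon(1)=1$. So $\Phi^\epsilon_s$ is the generating functional of a group whose size has a geometric tail bound.

The mean measure of this group is $\frac12(k(s,\cdot)+1)\eta$ for every $\epsilon$. A signed measure annihilated by this kernel has total mass zero, and then vanishes by uniqueness of Laplace transforms. Thus $B$ has dense range.

For fixed $z$, the function $s\mapsto\Phi^\epsilon_s(z)$ is a rotation of $s\mapsto\Phi^0_s(z)$. By isotropy, the generating functional $E\exp(-\Lambda(1-\Phi^\epsilon_\cdot(z)))$ of $N$ does not depend on $\epsilon$. Yet (5) fails. The common void probabilities and mean measures would force $\Psi$ to be the identity, whereas $\Phi^\epsilon\ne\Phi^0$.

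### 4.5 Discussion

Under (C1)–(C3), a log Gaussian model for heterogeneity leaves only the ambiguities in (5). Placing a prior on the movement or error mechanism is then more than a sensitivity analysis, since by Corollary 2 enough data overrule the prior at almost every parameter value.

The results have limits. In the bounded setting they concern the distribution of $N$. Learning it requires replicates with independent fields, and we make no claim for a single pattern on a fixed region. Rounding all cases to a fixed finite set of points is not injective and is not covered. For the same reason, Theorem 2 needs a census measure with infinite support. Finally, we prove no rate for the general model. Its dependence on high moments suggests that the rate may be slow, and that conclusions may be sensitive to the Gaussian assumption.

## Appendix: Proof of Theorem 1

We assume (C1)–(C3) throughout. Write
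$$\|U\|_n=(E|U|^n)^{1/n},\qquad Z_n(\phi)=E\Lambda(\phi)^n,\qquad \|\phi\|_\rho=\max_S\rho|\phi| .$$
Let $S_0$ be the set of interior points of $S$ at which $\rho$ is continuous. It has full measure and is dense in $S$. By the choice of version of $\rho$, $\|\phi\|_\rho=\sup_{S_0}\rho|\phi|$ for $\phi\in C_0(S)$.

For $\delta>0$ put $\Delta(\delta)=\sigma^2-\sup_{\|x\|\ge\delta}c(x)$. This is positive, since $c$ is continuous and vanishes at infinity, and $c(x)=\sigma^2$ for some $x\ne0$ would make $c$ periodic.

Suppose that $\phi\ge0$, and that $c(t-s)\le\theta$ whenever $\phi(s)u(t)\ne0$. Then (1) gives
$$|E\Lambda(\phi)^n\Lambda(u)|\le e^{\theta n}Z_n(\phi)\int\rho|u| . \tag{7}$$
The reverse inequality holds if instead $u\ge0$ and $c(t-s)\ge\theta$ at all such pairs.

**Lemma 1.** *If $\phi\ge0$ is integrable and $\int\phi>0$, then $Z_{n+1}(\phi)/Z_n(\phi)=\exp(\sigma^2n+o(n))$.*

*Proof.* The upper bound is (7) with $\theta=\sigma^2$. Restricting (1) to a sufficiently small ball $U$ with $\int_U\phi>0$ gives
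$$Z_n(\phi)\ge\exp\Big((\sigma^2-\epsilon)\tbinom n2\Big)\Big(\int_U\rho\phi\Big)^n .$$
Hence $l_n=\log Z_n(\phi)$ equals $\sigma^2n^2/2+o(n^2)$. This sequence is convex, by the Cauchy–Schwarz inequality. With $m=\lfloor(1-\epsilon)n\rfloor$ we obtain
$$l_{n+1}-l_n\ge\frac{l_n-l_m}{n-m}=\sigma^2(1-\epsilon/2)n+o(n).\qquad\square$$

For an axis-parallel cube $C\subset\mathbb R^d$ put $\Lambda_0(C)=\int_C\exp(Y(s)-\sigma^2/2)\,ds$, and let $z_n=\|\Lambda_0([0,1]^d)\|_n$. Lemma 1 also applies to $\Lambda_0(C)$.

**Lemma 2.** *For every $\phi\in\mathcal W$, $\ \|\Lambda(\phi)\|_n/z_n\to\|\phi\|_\rho$.*

*Proof.* We first show that
$$\|\Lambda_0(C)\|_n/z_n\to1\quad\text{for every cube }C. \tag{8}$$
Let $C_0\subset C$ be a cube of side $4\delta$. Give $(s_1,\dots,s_n)\in C^n$ the probability density proportional to $\exp(\sum_{i<j}c(s_i-s_j))$. Call $i$ *stray* if at least half of the other points are at distance at least $\delta$ from $s_i$. Integrating out $s_i$ and using Lemma 1,
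$$P(i\text{ is stray})\le|C|\,e^{(n-1)(\sigma^2-\Delta(\delta)/2)}\,\frac{E\Lambda_0(C)^{n-1}}{E\Lambda_0(C)^n}=e^{-\Delta(\delta)n/2+o(n)} .$$
So for large $n$, with probability at least $1/2$, no index is stray. In that case the ball of radius $\delta$ around each $s_i$ contains more than half of the points. Any two such balls meet, so the configuration has diameter at most $2\delta$. It therefore lies in one of $j$ fixed translates of $C_0$, where $j$ does not depend on $n$. By stationarity,
$$E\Lambda_0(C_0)^n\le E\Lambda_0(C)^n\le2j\,E\Lambda_0(C_0)^n .$$
Any two cubes are nested after a translation, so (8) follows.

For the upper bound in the lemma, let $C$ be a large cube made of unit lattice cubes. The contribution of $C$ to $|\Lambda(\phi)|$ is at most $\|\phi\|_\rho\Lambda_0(C)$. By Minkowski's inequality, the remainder has norm at most $z_n\sup\rho$ times a tail of the series defining $\|\phi\|_{\mathcal W}$. Now use (8) and let $C$ increase.

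For the lower bound, let $0<a<\|\phi\|_\rho$. After a possible change of sign, $\rho\phi>a$ on an open ball $U\subset S$. Choose a cube $C\subset U$ at distance $\delta>0$ from the complement of $U$. By (7) and Lemma 1,
$$\begin{aligned}E\Lambda_0(C)^{n-1}\Lambda(\phi)&\ge aE\Lambda_0(C)^n-e^{(n-1)(\sigma^2-\Delta(\delta))}E\Lambda_0(C)^{n-1}\int\rho|\phi|\\&=(a-o(1))\,E\Lambda_0(C)^n .\end{aligned}$$
Hölder's inequality gives $\|\Lambda(\phi)\|_n\ge(a-o(1))\|\Lambda_0(C)\|_n$, and (8) completes the proof. $\square$

Applying Lemma 2 to $\psi$ and $|\psi|$ shows that, for non-zero $\psi\in\mathcal W$ and even $n$,
$$Z_n(|\psi|)=e^{o(n)}Z_n(\psi). \tag{9}$$

**Lemma 3.** *Let $\psi,u\in\mathcal W$. Suppose that $\rho|\psi|$ attains its maximum only at $s_0\in S_0$, and that $\psi(s_0)>0$. Then, along even $n$,*
$$E\Lambda(\psi)^{n-1}\Lambda(u)\big/Z_n(\psi)\to u(s_0)/\psi(s_0).$$

*Proof.* By Lemma 2, the convex functions $F_n(t)=\|\Lambda(\psi+tu)\|_n/z_n$ converge pointwise to $F(t)=\|\psi+tu\|_\rho$. Let $s_t$ maximize $\rho|\psi+tu|$. By upper semicontinuity and decay at infinity, $s_t\to s_0$ as $t\to0$. For small $t$,
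$$t\rho(s_0)u(s_0)\le F(t)-F(0)\le t\rho(s_t)u(s_t),$$
so $F$ has derivative $\rho(s_0)u(s_0)$ at zero. Derivatives of convergent convex functions converge wherever the limit is differentiable. The ratio in the lemma is the logarithmic derivative of $F_n$ at zero, so the result follows. $\square$

**Lemma 4.** *Let $\psi,u\in\mathcal W$ with $\psi\ne0$, and let $l\ge1$. In the expansion (4) of $\mu_n[\psi,\dots,\psi,u]$, the absolute values of the terms with at most $n-l$ blocks have sum at most*
$$Z_n(|\psi|)\exp(-l\sigma^2n+o(n)).$$
*This holds for any operators which satisfy (2) and $V_1=I$.*

*Proof.* Write $Z_i=Z_i(|\psi|)$ and fix $0<\epsilon<\sigma^2/8$. By Lemma 1, for large $n$,
$$Z_{i+1}\ge Z_i\exp(\sigma^2i-\epsilon n),\qquad0\le i<n. \tag{10}$$
Consider a partition with $n-k$ blocks, where $1\le k\le n-1$. Let $a$ be the number of its singleton blocks other than $\{n\}$. The remaining blocks contain $n-a\le2k+1\le3k$ elements.

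In (1), adding one point to $i$ others multiplies the exponential by at most $e^{\sigma^2i}$. Using (2) and then (10), the absolute value of the term is at most
$$Z_a\,(A_1n)^{3k}\exp\Big(\sigma^2\sum_{i=a}^{n-k-1}i\Big)\le Z_n\,(A_1ne^{\epsilon n})^{3k}\exp\big(-\sigma^2k(2n-k-1)/2\big),$$
where $A_1\ge1$ does not depend on $n$ or on the partition.

A partition with $n-k$ blocks is generated by $k$ pairs, so there are at most $n^{2k}$ of them. For large $n$ their total contribution is therefore at most
$$Z_n\exp\big(4\epsilon nk-\sigma^2k(2n-k-1)/2\big).$$
Sum this directly over $l\le k<2l$. For $k\ge2l$, use $2n-k-1\ge n$ and sum a geometric series. Both sums are $O\big(Z_n\exp((8\epsilon-\sigma^2)ln)\big)$, and $\epsilon$ is arbitrary. $\square$

*Proof of Theorem 1.* For $f\in\mathcal F$ with $-1\le f\le0$, put $u_f(s)=\int\big(1-\prod_{y\in R}(1+f(y))\big)Q_s(dR)$. The empty pattern does not contribute to $u_f$, and
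$$E\prod_{y\in N}(1+f(y))=E\exp(-\Lambda(u_f)).$$
A change of variables therefore shows that (iii) implies (i). Clearly (i) implies (ii). We now assume (ii).

*Step 1: matching the locations.* If $Tf\ne0$, then (3), (9) and Lemma 4 give $M_n[f]\sim Z_n(Tf)$ along even $n$. By Lemma 2,
$$M_n[f]^{1/n}/z_n\to\|Tf\|_\rho .$$
If $Tf=0$, then $M_n[f]=0$. The same statements hold for the second model. Hence $z_n/z_n'$ converges along even $n$ to some $\kappa\in(0,\infty)$, and
$$\|T'f\|_{\rho'}=\kappa\|Tf\|_\rho,\qquad f\in\mathcal F .$$
Since both ranges are dense, $Tf\mapsto T'f$ extends to a linear bijection $J:C_0(S)\to C_0(S')$ with $\|J\psi\|_{\rho'}=\kappa\|\psi\|_\rho$.

The dual unit ball for $\|\cdot\|_\rho$ is $\{\eta:\int\rho^{-1}d|\eta|\le1\}$. Indeed, this convex set has support function $\|\cdot\|_\rho$, and it is weak-star closed because $1/\rho$ is lower semicontinuous. Its extreme points are $\pm\rho(s)\delta_s$, $s\in S$. The adjoint of $J/\kappa$ maps the extreme points of one dual ball onto those of the other. So there are a bijection $\Psi:S\to S'$ and a function $w$ with
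$$J\psi(\Psi s)=w(s)\psi(s),\qquad \rho'(\Psi s)|w(s)|=\kappa\rho(s). \tag{11}$$
The adjoints of $J$ and $J^{-1}$ are weak-star continuous, and $|w|$ is bounded above and away from zero. Hence $\Psi$ is a homeomorphism and $w$ is continuous. For each $s$ some $f\ge0$ has $Tf(s)>0$, and $T'f\ge0$, so $w>0$.

In the stationary setting, (11) says that the mean measure of $Q'_0$, translated by $\Psi s-s$, is $w(s)$ times the mean measure of $Q_0$. These measures are finite and non-zero, so $w$ and $\Psi s-s$ are constant. Thus in both settings $J$ is an isomorphism from $\mathcal W$ onto $\mathcal W'$. By (3) and density,
$$\mu_n[\psi_1,\dots,\psi_n]=\mu'_n[J\psi_1,\dots,J\psi_n],\qquad\psi_i\in\mathcal W. \tag{12}$$
For $n=1$ this reads $\int_S\rho\psi=\kappa\int_{S'}(\rho\psi)\circ\Psi^{-1}$. Therefore
$$|\Psi(A)|=|A|/\kappa\quad\text{for all Borel sets }A\subset S. \tag{13}$$

*Step 2: the covariance.* Suppose that $c(t-s)>c'(\Psi t-\Psi s)$ for some $s,t\in S$, possibly equal. Since $c'\ge0$, there are numbers $\theta>\theta'>0$ and neighbourhoods $U$ of $s$ and $\tilde U$ of $t$ such that
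$$c(y-x)\ge\theta,\qquad c'(\Psi y-\Psi x)\le\theta',\qquad x\in U,\ y\in\tilde U .$$
Take non-zero $\psi,u\ge0$ in $\mathcal W$, supported in $U$ and $\tilde U$ respectively. By Lemmas 1 and 4, $\mu_n[\psi]\sim Z_n(\psi)$ and
$$\big|\mu_{n+1}[\psi,\dots,\psi,u]-E\Lambda(\psi)^n\Lambda(u)\big|\le Z_n(\psi)e^{o(n)} .$$
The reverse form of (7) now shows that $\mu_{n+1}[\psi,\dots,\psi,u]/\mu_n[\psi]\ge e^{\theta n+o(n)}$. By (12), this ratio can also be computed in the second model, from $J\psi$ and $Ju$. There (7) bounds it by $e^{\theta'n+o(n)}$, a contradiction. By symmetry,
$$c'(\Psi t-\Psi s)=c(t-s),\qquad s,t\in S. \tag{14}$$

*Step 3: $\Psi$ is affine.* Let $s$ be an interior point of $S$. By invariance of domain, $\Psi s$ is an interior point of $S'$. The sets $U_\epsilon=\{x:c(x)>\sigma^2-\epsilon\}$ are open and symmetric, and they shrink to the origin as $\epsilon\downarrow0$. The same is true of the corresponding sets $U_\epsilon'$. For small $\epsilon$, (14) gives
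$$\Psi(t+U_\epsilon)=\Psi t+U'_\epsilon,\qquad t\in s+U_\epsilon .$$
Let $\xi,\zeta$ be independent and uniform on $U_\epsilon$. By (13), $\Psi(t+\xi)-\Psi(t)$ is uniform on $U_\epsilon'$ for every such $t$. It therefore has mean zero and a mean squared length $v$ which does not depend on $t$.

It follows that $X=\Psi(s+\zeta+\xi)-\Psi(s+\zeta)$ has mean squared length $v$. So does
$$E[X\mid\xi]=\Psi(s+\xi)-\Psi(s).$$
Hence $X=E[X\mid\xi]$ almost surely. By continuity,
$$\Psi(s+x+y)-\Psi(s+y)=\Psi(s+x)-\Psi(s),\qquad x,y\in U_\epsilon .$$
A continuous solution of this local Cauchy equation is affine near $s$. The interior of $S$ is connected and dense, so $\Psi$ is affine on $S$. By (13), $|\det\Psi|=1/\kappa$.

*Step 4: the records of one event.* By (1), (11), (13) and (14), $E\prod_i\Lambda'(J\phi_i)=E\prod_i\Lambda(\phi_i)$ for all $\phi_i\in\mathcal W$. Define
$$\tilde V_r[\psi_1,\dots,\psi_r]=J^{-1}V_r'[J\psi_1,\dots,J\psi_r].$$
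These operators satisfy $\tilde V_1=I$ and a bound of the form (2). By (12), the sum (4) is unchanged if every $V_r$ is replaced by $\tilde V_r$. We prove by induction that $V_r=\tilde V_r$.

Let $r\ge2$, suppose that equality holds at lower orders, and put $D_r=V_r-\tilde V_r$. For non-zero $\psi\in\mathcal W$ and even $n$, subtract the two expansions of $\mu_{n+r-1}[\psi]$. Partitions whose blocks all have size less than $r$ cancel. Partitions with one block of size $r$ and $n-1$ singletons contribute
$$\binom{n+r-1}{r}E\Lambda(\psi)^{n-1}\Lambda(D_r[\psi]).$$
Every other partition has at most $n-1$ blocks. By Lemma 4 with $l=r$, Lemma 1 and (9), their total is at most
$$Z_{n+r-1}(|\psi|)\,e^{-r\sigma^2n+o(n)}=Z_n(\psi)\,e^{-\sigma^2n+o(n)} .$$
Dividing by $Z_n(\psi)$, we conclude that $D_r[\psi](s_0)=0$ whenever $\psi$ and $s_0$ satisfy the conditions of Lemma 3.

To remove those conditions, let $u\in\mathcal W$ and $s_0\in S_0$ be arbitrary, and put $\rho_0=\rho(s_0)$. Choose a continuous, increasing and unbounded function of $\|s-s_0\|$, denoted $\omega(s)$, with $\omega(s_0)=0$ and
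$$|\rho(s)-\rho_0|+|\rho(s)u(s)-\rho_0u(s_0)|<\omega(s),\qquad s\ne s_0 .$$
Set $\chi=(1-2\omega/\rho_0)_+\in\mathcal W$. Where $\chi>0$ we have $\rho\chi\le\rho_0-\omega$. So at such points other than $s_0$, and for $t\ge1$,
$$-\|u\|_\rho\le\rho\,(u+t\chi)<\rho_0\,(u(s_0)+t).$$
Where $\chi=0$ we have $\rho|u+t\chi|\le\|u\|_\rho$. Hence $u+t\chi$ satisfies the conditions of Lemma 3 for all large $t$. The polynomial $t\mapsto D_r[u+t\chi](s_0)$ thus vanishes identically, and $D_r[u](s_0)=0$. Density of $S_0$ and polarization give $D_r=0$, which completes the induction.

The $r$th factorial moment of $Q_s$ at $f$ is $V_r[Tf](s)$. We have therefore shown that every factorial moment of $Q'_{\Psi s}$ is $w(s)$ times that of $Q_s$. For $-1\le f\le0$, the exponential moment in (C2) makes $t\mapsto u_{tf}(s)$ analytic in a complex neighbourhood of $[0,1]$. This function vanishes at zero, and its derivatives there are the factorial moments with reversed sign. Consequently $u'_f(\Psi s)=w(s)u_f(s)$.

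The finite measures $Q'_{\Psi s}+w(s)\delta_\emptyset$ and $w(s)Q_s+\delta_\emptyset$ thus have the same generating functional, so they are equal. Hence $Q'_{\Psi s}=w(s)Q_s$ on non-empty patterns. Together with (11), (14) and $|\det\Psi|=1/\kappa$, this proves (5). $\square$

*Remark:* Non-negativity of the covariances is used only in Step 2. If neither model has groups it can be dropped, since (14) then follows from (1), (11), (13), and (12) with $n=2$.
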